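\documentclass[11pt]{article}
\usepackage[a4paper,total={6.25in,9.25in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{asm}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\la}{\lambda}
\newcommand{\wt}{\widetilde}

\title{Kernel Collocation without Boundary Conditions:\\ An Exact Law of Divergence and the Critical Size of the Domain}
\author{Claude}
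\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel solvers price options by fitting the pricing equation and the payoff on a bounded box, often with no condition on its sides. We study such a solver as its regularization parameter $\la$ tends to zero, for Gaussian and parabolically rescaled Gaussian kernels and for diffusions with constant coefficients. For one asset we prove an exact law that holds for every square-integrable payoff. The growth exponent of the kernel solution in $1/\la$ equals $\frac13(1-2/\rho)^+$, where $\rho$ is the order of the payoff as an entire function, and $\rho=\infty$ if the payoff is not entire. The kernel price of a call blows up like $\la^{-1/3+o(1)}$, while the objective tends to zero. This persists with polylogarithmically many collocation points and under Nystr\"om subsampling. In every dimension, convex payoffs with a kink lead to blow-up at a power rate. For the Gaussian kernel, convergence is restored by enlarging the box. The critical squared radius is of order $\log(1/\la)/\log\log(1/\la)$ in every dimension.
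\end{abstract}

{\small\noindent\textbf{Keywords.} Least-squares kernel collocation, Gaussian kernel, option pricing, domain truncation, entire functions, inverse theorems.

\vspace{3mm}
\noindent\textbf{MSC Codes.} 65M70, 65M12, 46E22, 41A27, 91G60.}

\section{Introduction}

Let $\cG=\cG_0+b\cdot\nabla-r$, where $\cG_0=\sum_{i,l=1}^da_{il}\partial_{il}$, the matrix $(a_{il})$ is symmetric positive definite, $b\in\R^d$, and $r\in\R$. As a function of the time to maturity $\tau$, the price $u=e^{\tau\cG}g$ of a European option with payoff $g$ solves
\begin{equation}\label{eq:pde}
\cA u\coloneqq\partial_\tau u-\cG u=0\quad\text{on }(0,T]\times\R^d,\qquad u(0,\cdot)=g .
\end{equation}
This includes the heat equation, the Bachelier model, and the multi-asset Black--Scholes model in log-prices.

Filipovic and Tissot-Daguette \cite{FT} solve such equations by regularized least squares in a reproducing kernel Hilbert space (RKHS). In their pricing examples, the equation and the payoff are imposed on a bounded set, and nothing is imposed on its lateral boundary. The RKHS penalty is left to select a solution. Their experiments are accurate, and they leave the question of convergence open.

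There are good reasons to expect that the missing boundary condition is harmless. A diffusion rarely leaves a box of several standard deviations, so any moderate boundary values give nearly the right price. The penalty should keep these values moderate. We show that this expectation fails, determine by how much, and find how large the box must be for it to hold.

\paragraph{Contributions.}
Let $h_\la$ be the kernel solution with regularization parameter $\la$. First, for $d=1$ and a fixed box, we prove that every square-integrable payoff satisfies
\begin{equation}\label{eq:law}
\limsup_{\la\to0}\frac{\log^+\|h_\la\|_\infty}{\log(1/\la)}=\frac13\Big(1-\frac2\rho\Big)^+ .
\end{equation}
Here $\rho$ is the order of $g$ as an entire function, and $\rho=\infty$ if $g$ has no entire extension. The exponent does not depend on the box, the volatility, the bandwidths, or the objective weights. Thus the solver diverges for every payoff that is not entire of order at most two. For the Gaussian kernel and $\rho<2$ it converges, and we find the exact rate when $4/3<\rho<2$.

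Second, we treat the empirical problem and its Nystr\"om approximation. For a call with any strike inside the box, the kernel price has modulus $\la^{-1/3+o(1)}$ at every positive time to maturity, outside a set of spot prices of vanishing measure. In any dimension, every convex payoff with a kink leads to blow-up at a power rate, and the worst call has exponent $1/3$.

Third, we let the radius $R$ of the box grow. For the Gaussian kernel and every $d$, the transition from divergence to convergence occurs at
\[
R^2\asymp\frac{\log(1/\la)}{\log\log(1/\la)} .
\]
Above this threshold, convergence requires no smoothness of the payoff.

The main step is the lower bound in \eqref{eq:law}. It is an inverse theorem: if the kernel solution grows at any power rate below the maximal one, then the payoff is entire of finite order.

\paragraph{Related literature.}
Error estimates for symmetric collocation usually concern well-posed boundary value problems with a solution in the RKHS. See Franke and Schaback \cite{FS}, Wendland \cite[Chapter~16]{Wendland}, and Batlle et al.\ \cite{Batlle}. Bona-Pellissier et al.\ \cite{PIKS} prove consistency of the residuals for targets outside the RKHS, and deduce convergence of the solution for elliptic boundary value problems. The closest convergence result on unbounded domains is due to Nakano \cite{Nakano}. It covers Hamilton--Jacobi--Bellman equations and Wendland kernels on growing boxes, when the solution lies in the native space. His truncation error is a norm of the approximation times $e^{-cR^2}$. Combined with the bound $O(\la^{-1/2})$ on the RKHS norm, an estimate of this type requires $R^2\ge C\log(1/\la)$, which is above our threshold.

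On the negative side, Wang et al.\ \cite{Wang} show that a function with zero residual on a compact set can be arbitrarily far from the solution of a parabolic Cauchy problem. This does not say which function a regularized solver selects. Karvonen and Oates \cite{KO} establish overconfidence and ill-conditioning for the Gaussian kernel. The divergence found here concerns the estimate itself. It occurs in exact arithmetic and inside the region covered by the data.

We use several ideas from approximation theory. The link between the Gaussian RKHS and polynomials rests on the basis of Steinwart et al.\ \cite{SHS}, and is also exploited in \cite{KS,LR}. Fractional powers from three-circles arguments are familiar in analytic continuation \cite{Trefethen}. The role of order two for the heat equation goes back to Kovalevskaya, see \cite{PKS}. Jackson theorems for polyharmonic approximation were proved by Kounchev \cite{Kounchev}.

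\paragraph{Outline.}
Section~\ref{sec:prelim} defines the solver and relates its RKHS to polynomials. Section~\ref{sec:main} states the results for the population problem, the empirical problem, the Nystr\"om approximation, and growing domains. Section~\ref{sec:examples} applies them to examples, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Let $\Omega\subset\R^d$ be a compact box with nonempty interior, and $Q=[0,T]\times\Omega$. The box is fixed except in Section~\ref{sec:growing}. We write $\|\cdot\|_Q$ and $\|\cdot\|_\Omega$ for the $L^2$ norms under the uniform distributions, and $\|\cdot\|_\infty$ for the supremum norm on $Q$.

\subsection{The Kernel Solver}

Given $\gamma_0,\gamma_1>0$ and $\kappa\ge0$, let $\cH$ be the RKHS on $[0,T]\times\R^d$ with kernel
\begin{equation}\label{eq:kernel}
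\exp\Big\{-\frac{\gamma_0}2|\tau-\tau'|^2-\frac{\gamma_1}2\|\psi(\tau,x)-\psi(\tau',x')\|_2^2\Big\},\qquad \psi(\tau,x)=\frac{x}{\sqrt{1+\kappa\tau}} .
\end{equation}
For $\kappa=0$ this is the Gaussian kernel. For $\kappa=1/\varepsilon$ it is the parabolic kernel of \cite{FT}, after rescaling $\gamma_1$. \emph{Whenever $\kappa>0$, we assume $b=0$ and $r=0$.}

Fix weights $w_1,w_2>0$. For probability measures $\Pb_1$ on $Q$ and $\Pb_2$ on $\Omega$, the \emph{kernel solution} $h_\la=h_\la[g]$ is the minimizer over $\cH$ of
\[
\Phi_\la(h;g)\coloneqq w_1\|\cA h\|_{L^2(\Pb_1)}^2+w_2\|h(0,\cdot)-g\|_{L^2(\Pb_2)}^2+\la\|h\|_\cH^2 .
\]
Set $m_\la(g)\coloneqq\Phi_\la(h_\la;g)^{1/2}$ and $\|h\|_\la\coloneqq\Phi_\la(h;0)^{1/2}$. The residual of a least-squares problem is an orthogonal projection of its data. Hence $h_\la[g]$ is linear in $g$, $m_\la$ is a seminorm, and
\begin{gather}
\Phi_\la(h;g)=m_\la(g)^2+\|h-h_\la\|_\la^2,\qquad m_\la(g)^2+\|h_\la\|_\la^2=w_2\|g\|^2_{L^2(\Pb_2)},\label{eq:pyth}\\
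w_2\big|(g-h_\la[g](0,\cdot),f)_{L^2(\Pb_2)}\big|\le m_\la(g)\,m_\la(f),\qquad f\in L^2(\Pb_2).\label{eq:orth}
\end{gather}
For \eqref{eq:orth}, note that the left-hand side is the modulus of the inner product of the residuals for $g$ and $f$.

In the \emph{population problem}, $\Pb_1$ and $\Pb_2$ are uniform. In the \emph{empirical problem}, they are the empirical measures of collocation points, which may depend on $\la$. The following assumption covers both cases and is in force throughout.

\begin{asm}\label{asm}
The Wasserstein distance $W_1$ between each of $\Pb_1,\Pb_2$ and the corresponding uniform distribution is at most $(\log(1/\la))^{-(2d+5)}$.
\end{asm}

Regular grids with polylogarithmically many points satisfy Assumption~\ref{asm}. So do independent uniform samples of polylogarithmic size, with probability tending to one.

Define the real number $N=N(\la)$ by
\begin{equation}\label{eq:N}
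N^{N}=\la^{-1/3},\qquad\text{so that}\qquad N\sim\frac{\log(1/\la)}{3\log\log(1/\la)} .
\end{equation}
All statements are for sufficiently small $\la$. Constants $c,C>0$ may depend on the fixed data and on fixed auxiliary parameters, but not on $\la$. We write $X\preceq Y$ if $X\le N^{o(N)}Y$, uniformly in the functions and indices that are allowed to vary. Factors $C^N$ are absorbed by this notation.

\subsection{Reduction to Polynomials}

For a function $f(\tau,x)$, let $\wt f(\tau,y)\coloneqq f(\tau,y\sqrt{1+\kappa\tau})$. The map $h\mapsto\wt h$ identifies $\cH$ isometrically with a Gaussian RKHS on $\R^{1+d}$, and
\[
(1+\kappa\tau)\,\wt{\cA f}=\cB\wt f,\qquad \cB\coloneqq(1+\kappa\tau)\partial_\tau-\cG-\tfrac\kappa2\,y\cdot\nabla .
\]
For a power series $p=\sum p_\alpha z^\alpha$ and $s>0$, set $|p|_s\coloneqq\sum|p_\alpha|s^{|\alpha|}$.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
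\item For $h\in\cH$, the function $\wt h$ is entire and $|\wt h(z)|\le e^{C\|\operatorname{Im}z\|_2^2}\|h\|_\cH$. On $\R^{1+d}$ we have $|\partial^\alpha\wt h|\le(C|\alpha|)^{|\alpha|/2}\|h\|_\cH$. For fixed $L>0$, the Taylor polynomial of degree $\lceil LN\rceil$ at the origin approximates $\wt h$, with its derivatives up to order two, within $C^N\la^{L/6}\|h\|_\cH$ on any fixed bounded complex set.
\item If $\wt f$ is entire, there is $h\in\cH$ with $\|h\|_\cH\preceq|\wt f|_{\sqrt N}$ such that $f-h$ and its derivatives up to order two are bounded by $C\la|\wt f|_{\sqrt N}$ on $Q$. If $\kappa=0$ and $f$ is a polynomial of degree at most $2N$ in $x$, the bound holds on $[0,T]\times[-\sqrt N,\sqrt N]^d$.
\end{enumerate}
\end{lemma}

Let $M\coloneqq\lceil9N\rceil$. We denote by $h^\flat$ the function for which $\wt{h^\flat}$ is the Taylor polynomial of $\wt h$ of degree $M$. By Lemma~\ref{lem:gauss}(i), replacing $h$ by $h^\flat$ causes errors of at most $\la\|h\|_\cH$.

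\begin{lemma}\label{lem:poly}
Fix $L>0$. Assume that $p=\wt f$ or $p=(1+\kappa\tau)\wt f$ is a polynomial of degree at most $LN$. Let $q$ be a polynomial on $\R^d$ of degree at most $LN$. Then the following hold:
\begin{enumerate}
\item $|q|_1\le C^N\|q\|_\Omega$ and $|p|_1\le C^N\|f\|_Q$. On a fixed complex neighborhood of $Q$, we have $|f|\le C^N\|f\|_Q$.
\item $\|f\|_\infty\le CN^{d+1}\|f\|_Q$, and
\[
\|\partial_\tau^if(0,\cdot)\|_\Omega\le\frac{C^{i+1}N^{2i+1}}{i!}\,\|f\|_Q,\qquad0\le i\le N .
\]
\item $\|f\|_{L^2(\Pb_1)}=(1+o(1))\|f\|_Q$ and $\|q\|_{L^2(\Pb_2)}=(1+o(1))\|q\|_\Omega$. If $g$ is Lipschitz and $\|q\|_\Omega\le C$, then $\|g-q\|^2_{L^2(\Pb_2)}=\|g-q\|_\Omega^2+o(N^{-3})$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:poly} applies to $h^\flat$ and to $\cA h^\flat$. In particular,
\begin{equation}\label{eq:flat}
\|\cA h^\flat\|_Q\le C\big(\|\cA h\|_{L^2(\Pb_1)}+\la\|h\|_\cH\big),\qquad\|h^\flat(0,\cdot)\|_\Omega\le C\|h\|_\la .
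\end{equation}

Let $E_n(g)$ be the distance in $\|\cdot\|_\Omega$ from $g$ to the polynomials of degree less than $n$. Let $\cE_J(g)$ be the distance from $g$ to the functions $p\in L^2(\Omega)$ with $\cG_0^Jp=0$ in the interior of $\Omega$. For $d=1$, we have $\cE_J=E_{2J}$.

For $d=1$, we also define $\rho(g)\in[0,\infty]$. If $g$ agrees almost everywhere on $\Omega$ with an entire function, then $\rho(g)$ is the order of that function. This is the infimum of all $s>0$ for which it is $O(e^{|z|^s})$. Otherwise $\rho(g)=\infty$. The theorem of Bernstein and Varga \cite{Varga} states that
\begin{equation}\label{eq:varga}
\limsup_{n\to\infty}\frac{\log E_n(g)}{n\log n}=-\frac1{\rho(g)} .
\end{equation}
It is usually formulated in the supremum norm. The $L^2$ version follows by telescoping, since the two norms differ by a factor $O(n)$ on polynomials of degree $n$. By monotonicity, \eqref{eq:varga} also holds along even $n$.

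\section{The Kernel Solver without Boundary Conditions}\label{sec:main}

\subsection{Population Problem}

Our main result gives the behavior of the solver for every payoff on one asset.

\begin{theorem}\label{thm:main}
Consider the population problem with $d=1$. Let $g\in L^2(\Omega)$ and $\rho=\rho(g)$. Then $m_\la(g)\to0$ as $\la\to0$, and the following hold:
\begin{enumerate}
\item The growth exponent of the kernel solution is
\[
\limsup_{\la\to0}\frac{\log^+\|h_\la\|_\infty}{\log(1/\la)}=\frac13\Big(1-\frac2\rho\Big)^+ .
\]
\item If $\rho=\infty$, there is a sequence $\la\to0$ along which, for every $\tau\in(0,T]$,
\begin{equation}\label{eq:measure}
\frac{\log|h_\la(\tau,\cdot)|}{\log(1/\la)}\longrightarrow\frac13\qquad\text{in measure on }\Omega .
\end{equation}
\item Let $\kappa=0$ and $\rho<2$, and let $u$ be the price of the entire extension of $g$. Then
\[
\limsup_{\la\to0}\frac{\log\|h_\la-u\|_\infty}{\log(1/\la)}\le\max\Big\{\frac13\Big(1-\frac2\rho\Big),-\frac16\Big\}<0,
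\]
and the first inequality is an equality if $\rho>4/3$.
\end{enumerate}
\end{theorem}

The proof combines three estimates, which hold in every dimension. The first bounds the amplification of residuals.

\begin{proposition}\label{prop:stab}
Fix $\tau_0\in(0,T]$. For all $h\in\cH$,
\begin{align}
\|h\|_\infty&\le C^N\la^{-1/3}\|h\|_\la,\label{eq:stab}\\
\|h\|_\infty&\le C^N\big(\la^{-1/3}\|h\|_\la\big)^{3/4}\big(\|h\|_\la+\|h(\tau_0,\cdot)\|_\Omega\big)^{1/4}.\label{eq:slice}
\end{align}
\end{proposition}

The second shows that, for any fixed $\beta<1$, polynomial payoffs of degree up to $2\beta N$ are fitted at almost no cost. Let $u_n\coloneqq e^{\tau\cG}x_1^n$.

\begin{proposition}\label{prop:cheap}
Let $n=|\alpha|\le2N$.
\begin{enumerate}
\item $m_\la(x^\alpha)\preceq N^{n/2-N}$ and $\|h_\la[x^\alpha]\|_\infty\preceq N^{n/2}$.
\item If $\kappa=0$ or $n$ is even, then $m_\la(x_1^n)\preceq N^{3n/4-3N/2}$ and $\|h_\la[x_1^n]-u_n\|_\infty\preceq N^{3n/4-N/2}$.
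\end{enumerate}
\end{proposition}

The third shows that a function of moderate size cannot fit such payoffs without a large interior residual. The reason is that an oscillation of frequency $N$ decays within a time $N^{-2}$, which is the limit of what polynomials of degree $O(N)$ can resolve.

\begin{proposition}\label{prop:layer}
Fix $\beta\in(0,1)$. For all integers $J\in[\beta N,N]$ and all $h\in\cH$,
\[
\cE_J(h(0,\cdot))\le\frac CN\Big(\|\cA h\|_{L^2(\Pb_1)}+\sqrt\la\,\|h\|_\cH\Big)+C^NN^{-J}\|h\|_Q .
\]
\end{proposition}

\begin{remark}[Mechanism]
By Proposition~\ref{prop:cheap}, the solver reproduces the Legendre coefficients of $g$ up to degree almost $2N$. Suppose that $\|h_\la\|_Q\le N^{\theta N}$ with $\theta<1$. By Proposition~\ref{prop:layer}, the coefficients of degree roughly between $2\theta N$ and $2N$ then carry only a fraction $O(N^{-2})$ of the energy of those beyond. These fractions are summable over geometric scales. Since the energy of $g$ cannot escape to infinite degree, its coefficients must decay factorially.
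\end{remark}

\subsection{Empirical Problem}

For payoffs with a kink, divergence holds for all small $\la$ and for all collocation points satisfying Assumption~\ref{asm}. Let $\varphi(x)=x$ (Bachelier) or $\varphi(x)=e^x$ (Black--Scholes), and let $g_K(x)\coloneqq(\varphi(x_1)-K)^+$ be the call on the first asset. For $R\ge1$, set $I_R\coloneqq[\varphi(-R-1),\varphi(R)]$.

\begin{theorem}\label{thm:call}
Let $d=1$ and $g=g_K$, with $K$ in the interior of $\varphi(\Omega)$. Then $\|h_\la\|_\infty=\la^{-1/3+o(1)}$, and \eqref{eq:measure} holds as $\la\to0$ for every $\tau\in(0,T]$.
\end{theorem}

We say that $g$ has a \emph{kink} in $\Omega$ if, near some interior point of $\Omega$, it is the maximum of two $C^2$ functions with equal values and distinct gradients at that point.

\begin{theorem}\label{thm:multi}
Let $d\ge1$.
\begin{enumerate}
\item Let $g:\R^d\to\R$ be convex with a kink in $\Omega$. Then $m_\la(g)\le CN^{-3/2}$, and there is $c>0$ such that $\|h_\la\|_Q\ge\la^{-c}$ for all small $\la$.
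\item Let $\Omega\subseteq[-R,R]^d$ with $R\ge1$. At every $(\tau,x)\in Q$ with $\tau>0$,
\[
\sup_{K\in I_R}\big|h_\la[g_K](\tau,x)\big|=\la^{-1/3+o(1)} .
\]
\end{enumerate}
\end{theorem}

\subsection{Nystr\"om Approximation}

Select subsets of the two sets of collocation points. Let $\cV\subseteq\cH$ be spanned by the Riesz representers of $h\mapsto\cA h(\tau,x)$ and $h\mapsto h(0,x)$ at the respective selected points. The reduced solution $h_{\la,\cV}$ of \cite{FT} minimizes the empirical objective over $\cV$.

\begin{proposition}\label{prop:nystrom}
If the empirical measures of the selected points also satisfy Assumption~\ref{asm}, then $\|h_{\la,\cV}-h_\la\|_\cH\le C\la\sup_\Omega|g|$. Hence the growth rates in Theorems~\ref{thm:call} and~\ref{thm:multi} also hold for the reduced solution.
\end{proposition}

\subsection{Growing Domains}\label{sec:growing}

Now let $\Omega=[-R,R]^d$, where $R\ge1$ depends on $\la$. The critical radius is of order $\sqrt N$.

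\begin{theorem}\label{thm:box}
Consider the population problem with $\kappa=0$ and $d\ge1$. There are constants $0<A_0<A_1$, independent of the payoff, such that the following hold as $\la\to0$:
\begin{enumerate}
\item If $R\le A_0\sqrt N$, then $\sup_{K\in I_R}|h_\la[g_K](T,x)|\ge e^N$ for all $x\in[-1,1]^d$. Moreover, there is $g\in L^2(\R^d)$ for which $h_\la(T,\cdot)$ is unbounded in $L^2([-1,1]^d)$.
\item If $R\ge A_1\sqrt N$ and $R=o(N)$, then for every $g\in L^2(\R^d)$ and every compact $B\subset\R^d$,
\[
\sup_{0\le\tau\le T}\|h_\la(\tau,\cdot)-u(\tau,\cdot)\|_{L^2(B)}\longrightarrow0,\qquad u=e^{\tau\cG}g .
\]
For $d=1$, the convergence is also locally uniform on $(0,T]\times\R$. It then extends to every $g\in L^2_{\rm loc}(\R)$ that is a linear combination of $1$, $x$, $e^x$ near each of $\pm\infty$. This includes calls, puts, and digital options.
\end{enumerate}
\end{theorem}

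\section{Examples}\label{sec:examples}

\subsection{Bachelier Call with the Parabolic Kernel}

The example in \cite[Section~4.1]{FT} has $\Omega=[-20,220]$, $T=1$, volatility $20$, and strike $100$. Theorem~\ref{thm:call} applies to it. If $\la\to0$ and the collocation points are refined as in Assumption~\ref{asm}, the kernel price diverges like $\la^{-1/3+o(1)}$, although the box extends six standard deviations to either side. This does not conflict with the accuracy reported there. The value $\la=10^{-7}$ corresponds to $N\approx3.9$, and our statements are asymptotic in $N$.

\subsection{Smooth Payoffs}

Smoothing the kink does not remove the divergence. The softplus payoff $\varepsilon\log(1+e^{(x-K)/\varepsilon})$ is real analytic, but it has branch points at $K\pm i\pi\varepsilon$. Hence $\rho=\infty$, and its exponent in Theorem~\ref{thm:main} is $1/3$, as for the call. The Gaussian initial condition in \cite[Appendix~B.3]{FT} has the critical order $\rho=2$ and exponent $0$. The payoff $e^{-x^4}$ has exponent $1/6$. For the Gaussian kernel, the power payoffs $e^{sx}$ have $\rho\le1$. They are priced within $\la^{1/6-o(1)}$ from an arbitrarily small box.

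\subsection{Multi-Asset Options}

Max-calls and basket calls with positive weights are convex, both in prices and in log-prices. Theorem~\ref{thm:multi}(i) applies whenever the box contains one of their kinks. This covers the multi-asset Bachelier model with either kernel, and the multi-asset Black--Scholes model in log-prices with the Gaussian kernel. The example in \cite[Section~4.2]{FT} uses price coordinates, where the coefficients are not constant, and is not covered.

\section{Conclusion}\label{sec:conclusion}

On a fixed box without boundary conditions, the behavior of Gaussian kernel collocation is governed by the growth of the payoff in the complex plane. For one asset, the growth exponent is $\frac13(1-2/\rho)^+$, and a vanishing objective is compatible with an exploding price. The regularization parameter must therefore be tied to the size of the box. For the Gaussian kernel, the limit is reached when $\log(1/\la)$ is of order $R^2\log R$.

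Several questions remain open. We have not determined the exact exponent for a prescribed multi-asset payoff, convergence at $\rho=2$, or the sharp constant in Theorem~\ref{thm:box}. Our proofs also do not cover variable coefficients or jumps.

\appendix
\section{Proofs}\label{app}

We use the classical polynomial inequalities of Chebyshev, Markov, and Remez, see \cite{BE}.

\subsection{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
In one variable, the functions $e^{-\gamma z^2/2}\gamma^{n/2}z^n/\sqrt{n!}$, $n\ge0$, form an orthonormal basis of the Gaussian RKHS \cite{SHS}. Their tensor products form a basis in several variables.

(i): The squared moduli of these functions sum to $e^{2\gamma(\operatorname{Im}z)^2}$. This gives the growth bound. Cauchy's estimate with polyradius $\sqrt{|\alpha|}$ bounds the Taylor coefficients at any real point by $(C/|\alpha|)^{|\alpha|/2}\|h\|_\cH$. The other claims follow, since $N^{-LN/2}=\la^{L/6}$.

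(ii): Let $p$ be the Taylor polynomial of $\wt f$ of degree $M$. On bounded complex sets, $|\wt f-p|\le(C/\sqrt N)^M|\wt f|_{\sqrt N}\le\la|\wt f|_{\sqrt N}$. In the second case of the statement, the omitted monomials have degree above $7N$ in $\tau$. Hence the error is at most $C^NN^{-7N/2}|\wt f|_{\sqrt N}\le\la|\wt f|_{\sqrt N}$ for bounded $\tau$ and $|x_i|\le2\sqrt N$.

Let $\ell=\lceil N\log N\rceil$ and
\begin{equation}\label{eq:chi}
\chi_\gamma(z)\coloneqq e^{-\gamma z^2/2}\sum_{k\le\ell}\frac{(\gamma z^2/2)^k}{k!} .
\end{equation}
For complex $|z|\le2\sqrt N$, we have $|1-\chi_\gamma(z)|\le C^N(CN/\ell)^\ell\le\la^2$. For $n\le M$, the squared RKHS norm of $z^n\chi_\gamma$ is
\[
\gamma^{-n}\sum_{k\le\ell}\frac{(n+2k)!}{4^k(k!)^2}\le\gamma^{-n}(\ell+1)(n+2\ell)^n\preceq N^n .
\]
Take $\wt h=p\,\chi_{\gamma_0}(\tau)\prod_i\chi_{\gamma_1}(y_i)$. The norm bound follows from the triangle inequality. On the polydisc of radius $2\sqrt N$, we have $|p-\wt h|\le C2^M\la^2|\wt f|_{\sqrt N}$. Cauchy's estimate gives the bounds on the derivatives.
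\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
(ii): Fix $x\in\Omega$, let $F=f(\cdot,x)$, and set $S=\sup_{[0,T]}|F|$. If $\kappa=0$, then $F$ is a polynomial of degree $O(N)$. If $\kappa>0$, it is a Laurent polynomial of degree $O(N)$ in $\sqrt{1+\kappa\tau}$. In both cases, Chebyshev's inequality gives $|F|\le C^NS$ on a fixed ellipse with foci $0$ and $T$. Comparing $\log|F|$ with the Green function of the complement of $[0,T]$, we obtain
\[
|F(\tau)|\le S\exp\big(CN\operatorname{dist}(\tau,[0,T])^{1/2}\big)
\]
inside the ellipse. For $1\le i\le N$, Cauchy's estimate with radius $c(i/N)^2$ yields $|F^{(i)}|\le C^iN^{2i}S/i!$ on $[0,T]$. The case $i=1$ implies $S\le CN\|F\|_{L^2(0,T)}$. Squaring and integrating over $x$ proves the derivative bound. With Markov's inequality in $x$, we also see that $f$ is Lipschitz on $Q$ with constant $CN^2\|f\|_\infty$. Thus $|f|\ge\|f\|_\infty/2$ on a cube of side $cN^{-2}$, and $\|f\|_\infty\le CN^{d+1}\|f\|_Q$. Likewise, $\sup_\Omega|q|\le CN^d\|q\|_\Omega$.

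(i): The image of $Q$ under $(\tau,x)\mapsto(\tau,\psi(\tau,x))$ contains a fixed cube. The coefficient sum of a polynomial of degree $O(N)$ is at most $C^N$ times its supremum on a fixed cube. The claims now follow from (ii).

(iii): By the above, $f^2$, $q^2$, and $(g-q)^2$ have Lipschitz constants $CN^{2d+4}\|f\|_Q^2$, $CN^{2d+2}\|q\|_\Omega^2$, and $CN^{2d+2}$. The distances in Assumption~\ref{asm} are $o(N^{-2d-5})$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

We begin with the three estimates.

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Assume $\|h\|_\la=1$, so that $\|h\|_\cH\le N^{3N/2}$. Let $p=\wt{h^\flat}$. By \eqref{eq:flat} and Lemma~\ref{lem:poly}(i), $|\cB p|_1+|p(0,\cdot)|_1\le C^N$. We regard
\[
(1+\kappa\tau)\partial_\tau p=\big(\cG+\tfrac\kappa2y\cdot\nabla\big)p+\cB p
\]
as an ordinary differential equation for polynomials in $y$ of degree at most $M$, with norm $|\cdot|_1$. The operator in parentheses has norm at most $CN^2$. For $\tau_1\in\{0,\tau_0\}$, Gronwall's inequality along complex segments gives
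\[
|p(\tau,\cdot)|_1\le C^N\big(1+|p(\tau_1,\cdot)|_1\big),\qquad|\tau-\tau_1|\le1/N .
\]
Write $1+\|h(\tau_0,\cdot)\|_\Omega=N^{sN}$ with $s\ge0$. Fix $y\in\psi(Q)$ and let $F=\wt h(\cdot,y)$. Using Lemmas~\ref{lem:gauss}(i) and~\ref{lem:poly}(i), we find
\[
|F(\tau)|\le C^N\times\begin{cases}1,&|\tau|\le1/N,\\ N^{sN},&|\tau-\tau_0|\le1/N,\\ N^{3N/2},&|\tau|\le\sqrt N.\end{cases}
\]
The subharmonic function $\log|F|-N\log|N\tau|$ is at most $CN$ on the boundary of the annulus $1/N\le|\tau|\le\sqrt N$, hence also inside. Thus $|F|\le C^NN^N$ on $[0,T]$, which is \eqref{eq:stab}.

If $s\ge1$, then \eqref{eq:slice} follows from \eqref{eq:stab}. If $s<1$, consider the harmonic function
\[
U(\tau)=\frac{3+s}4N\log|N\tau|+\frac{3(1-s)}4N\log|\tau-\tau_0| .
\]
Up to $O(N)$, it equals $0$, $sN\log N$, and $\frac32N\log N$ on the three circles. Hence $\log|F|\le U+CN$ between them. It follows that $|F|\le C^NN^{(3+s)N/4}$ on $[0,T]$, which is \eqref{eq:slice}.
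\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cheap}]
Suppose that $\wt f$ is entire and $\cA f=0$. Let $h$ be given by Lemma~\ref{lem:gauss}(ii). Then
\[
\Phi_\la(h;g)^{1/2}\preceq\delta\coloneqq\sqrt\la\,|\wt f|_{\sqrt N}+\sup_\Omega|f(0,\cdot)-g| .
\]
By \eqref{eq:pyth} and \eqref{eq:stab},
\begin{equation}\label{eq:compare}
m_\la(g)\preceq\delta,\qquad\|h_\la[g]-f\|_\infty\preceq N^N\delta .
\end{equation}

(i): We construct $f$ by solving the equation in the direction $y_1$. Write $v_{j,\nu}=\partial_\tau^j\partial_y^\nu\wt f(0)$, and call $w=2j+|\nu|$ the weight of $(j,\nu)$. The equation $\cB\wt f=0$ reads
\begin{equation}\label{eq:rec}
v_{j+1,\nu}+\big(\kappa j-\tfrac\kappa2|\nu|+r\big)v_{j,\nu}=\sum_{i,l}a_{il}v_{j,\nu+e_i+e_l}+\sum_ib_iv_{j,\nu+e_i} .
\end{equation}
Let $v^0$ be the solution of \eqref{eq:rec} with $v^0_{0,\nu}=\alpha!\,\mathbf 1_{\{\nu=\alpha\}}$. Induction on $j$ gives
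\[
|v^0_{j,\nu}|\le C^j\alpha!\,N^{(w-n)/2}\le\Lambda N^{w/2}\quad\text{for }w\le2N,\qquad\Lambda\coloneqq C^NN^{n/2} .
\]
For $\nu_1\le1$, set $v_{j,\nu}=v^0_{j,\nu}$ if $w\le2N$, and $v_{j,\nu}=0$ otherwise. Define the remaining entries by solving \eqref{eq:rec} for $v_{j,\nu+2e_1}$. Compared with this entry, every other entry in \eqref{eq:rec} has a smaller first spatial index, no larger weight, and no smaller time index. Induction on $\nu_1$ therefore shows that
\[
v_{j,\nu}=v^0_{j,\nu}\ \text{ if }w\le2N,\qquad v_{j,\nu}=0\ \text{ if }j>N,\qquad|v_{j,\nu}|\le\Lambda C^{\nu_1}(N+w)^{w/2} .
\]
For the last bound, note that the only unbounded coefficient in \eqref{eq:rec} is $O(1+w)$, and that it multiplies an entry whose weight is lower by two.

Let $j\le N$, $k=|\nu|$, and $t=3N+k\ge N+w$. Since $t^j/j!\le e^t$, $t^{k/2}\le e^{t/2}\sqrt{k!}$, and $1/\nu!\le d^k/k!$, we get
\[
\frac{|v_{j,\nu}|}{j!\,\nu!}\le\frac{C^{N+k}N^{n/2}}{\sqrt{k!}} .
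\]
These Taylor coefficients define an entire function $\wt f$ with $\cB\wt f=0$. The difference $f(0,x)-x^\alpha$ contains only monomials of degree above $2N$. Using $\sum_ks^k/\sqrt{k!}\le2e^{s^2}$, we obtain
\[
\|f\|_\infty\le C^NN^{n/2},\qquad|\wt f|_{\sqrt N}\le C^NN^{(n+N)/2},\qquad\sup_\Omega|f(0,\cdot)-x^\alpha|\le C^NN^{n/2-N} .
\]
Hence $\delta\preceq N^{n/2-N}$, and \eqref{eq:compare} proves (i).

(ii): We have
\begin{equation}\label{eq:un}
u_n=e^{-r\tau}\sum_{j\le n/2}\frac{n!}{j!\,(n-2j)!}(a_{11}\tau)^j(x_1+b_1\tau)^{n-2j},\qquad\frac{n!}{j!\,(n-2j)!}\le\frac{(2N)^{2j}}{j!}\le C^NN^j .
\end{equation}
If $\kappa=0$, the $j$-th term contributes at most $C^NN^{(n+j)/2}$ to $|\wt u_n|_{\sqrt N}$. If $\kappa>0$ and $n$ is even, then $x_1^{n-2j}=(1+\kappa\tau)^{n/2-j}y_1^{n-2j}$ is a polynomial, and the term contributes at most $C^NN^{3n/4}$. In both cases, $|\wt u_n|_{\sqrt N}\le C^NN^{3n/4}$. Now apply \eqref{eq:compare} with $f=u_n$.
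\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
\emph{Step 1.} Let $\phi\in L^2(\Omega)$, $0\le j<J$, $|\alpha|\le j$, and $s=2j+2-|\alpha|$. We claim that there is $F\in L^2(\Omega)$ with
\begin{equation}\label{eq:jackson}
\cG_0^JF=\cG_0^{J-1-j}\partial^\alpha\phi\ \text{ in the interior of }\Omega,\qquad\|F\|_\Omega\le(C/J)^s\|\phi\|_\Omega .
\end{equation}
Extend $\phi$ to a function of mean zero and comparable norm on a fixed torus containing $\Omega$. Let $F_0=\cG_0^{-j-1}\partial^\alpha\phi$ on the torus. Since $j+2\le s\le2J$, its Fourier coefficients satisfy $|\widehat F_0(\xi)|\le C^s|\xi|^{-s}|\widehat\phi(\xi)|$. On $\Omega$, the function $e^{i\xi\cdot x}$ differs from its Taylor polynomial of degree $2J-1$ by at most $(C_1|\xi|/J)^{2J}$. Define $F$ by subtracting these Taylor polynomials from the modes of $F_0$ with $|\xi|\le J/(2C_1)$. This does not change $\cG_0^JF_0$. Each such mode now contributes at most $(C/J)^s2^{s-2J}|\widehat\phi(\xi)|$, and there are $O(J^d)$ of them. The other modes have total norm at most $(C/J)^s\|\phi\|_\Omega$ by Parseval's identity. This proves \eqref{eq:jackson}.

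\emph{Step 2.} Let $\cD\coloneqq\partial_\tau-b\cdot\nabla+r$, so that $\cA=\cD-\cG_0$. For $f=h^\flat$,
\begin{equation}\label{eq:telescope}
\cG_0^Jf=\cD^Jf-\sum_{j<J}\cG_0^{J-1-j}\cD^j\cA f .
\end{equation}
We evaluate \eqref{eq:telescope} at $\tau=0$ and apply \eqref{eq:jackson} to every term on the right. The resulting functions $F$ add up to $f(0,\cdot)$ modulo the null space of $\cG_0^J$. Hence the sum of their norms bounds $\cE_J(f(0,\cdot))$.

By Lemma~\ref{lem:poly}(i) and Cauchy's estimate, $\|\cD^Jf(0,\cdot)\|_\Omega\le C^NJ!\,\|f\|_Q$. With $s=2J$, the first term contributes at most $C^NN^{-J}\|f\|_Q$.

Next, $\cD^j$ is a linear combination of the operators $\partial^\alpha\partial_\tau^i$ with $i+|\alpha|\le j$, and the moduli of the coefficients sum to at most $C^j$. For such an operator, take $\phi=\partial_\tau^i\cA f(0,\cdot)$ and note that $s\ge i+j+2$. By Lemma~\ref{lem:poly}(ii), the sum in \eqref{eq:telescope} contributes at most $\|\cA f\|_Q$ times
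\[
\sum_{0\le i\le j<J}C^j\Big(\frac CN\Big)^{i+j+2}\frac{C^{i+1}N^{2i+1}}{i!}\le\frac CN\sum_{i\ge0}\frac{C^i}{i!}\sum_{l\ge0}\Big(\frac CN\Big)^l\le\frac CN .
\]
We conclude by \eqref{eq:flat} and $\|h-f\|_\infty\le\la\|h\|_\cH$.
\end{proof}

Proposition~\ref{prop:cheap}(i) and Lemma~\ref{lem:poly} have the following consequence. For every $\beta'<1$ there is $\eta>0$ such that all polynomials $q$ of degree at most $2\beta'N$ satisfy
\begin{equation}\label{eq:mq}
m_\la(q)\le N^{-\eta N}\|q\|_{L^2(\Pb_2)},\qquad m_\la(g)\le\sqrt{w_2}\,\|g-q\|_{L^2(\Pb_2)}+N^{-\eta N}\|q\|_{L^2(\Pb_2)} .
\end{equation}
The next lemma is the core of the inverse theorem. Let $\widehat E_n$ be defined like $E_n$, with the norm of $L^2(\Pb_2)$.

\begin{lemma}\label{lem:key}
Let $d=1$ and $\|g\|_{L^2(\Pb_2)}\le C$. Fix $0\le\theta<\beta<\beta'<1$, and set $J=\lceil\beta N\rceil$ and $J'=\lfloor\beta'N\rfloor$. There is $\eta>0$ such that, for every small $\la$ with $\|h_\la\|_Q\le N^{\theta N}$,
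\[
\widehat E_{2J}(g)^2\le\big(1+CN^{-2}\big)\widehat E_{2J'}(g)^2+N^{-\eta N} .
\]
\end{lemma}

\begin{proof}
The value of $\eta>0$ may decrease from line to line. Let $\Pi$ and $\Pi'$ be the orthogonal projections in $L^2(\Pb_2)$ onto the polynomials of degree less than $2J$ and $2J'$. Write $h_0=h_\la(0,\cdot)$. By \eqref{eq:orth} and \eqref{eq:mq},
\[
\|\Pi'(g-h_0)\|_{L^2(\Pb_2)}\le N^{-\eta N},\qquad m_\la(g)\le\sqrt{w_2}\,\widehat E_{2J'}(g)+N^{-\eta N} .
\]
Passing through $h_\la^\flat(0,\cdot)$, Lemma~\ref{lem:poly}(iii) gives $\widehat E_{2J}(h_0)\le2E_{2J}(h_0)+C\sqrt\la$. Since $\theta<\beta$, Proposition~\ref{prop:layer} then yields $\widehat E_{2J}(h_0)\le CN^{-1}m_\la(g)+N^{-\eta N}$. Therefore
\[
\|(\Pi'-\Pi)g\|_{L^2(\Pb_2)}\le\|\Pi'(g-h_0)\|_{L^2(\Pb_2)}+\widehat E_{2J}(h_0)\le\frac CN\widehat E_{2J'}(g)+N^{-\eta N} .
\]
The square of the left-hand side equals $\widehat E_{2J}(g)^2-\widehat E_{2J'}(g)^2$.
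\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Polynomials are dense in $L^2(\Omega)$, so \eqref{eq:mq} gives $m_\la(g)\to0$.

(i): Let $\Theta=\limsup\log^+\|h_\la\|_\infty/(N\log N)$. By \eqref{eq:N}, we must show that $\Theta=(1-2/\rho)^+$.

\emph{Upper bound.} By \eqref{eq:pyth} and \eqref{eq:stab}, $\Theta\le1$. Let $\rho<\infty$ and $g=\sum g_nx^n$. By Cauchy's estimate, $|g_n|\le C_sn^{-n/s}$ for every $s>\rho$. Hence, for every positive finite $\rho_*\ge\rho$,
\begin{equation}\label{eq:coef}
|g_n|\preceq N^{-n/\rho_*}\quad(n\le2N),\qquad\sup_\Omega\Big|\sum_{n>2N}g_nx^n\Big|\preceq N^{-2N/\rho_*} .
\end{equation}
Take $\rho_*=\max\{\rho,2\}$. Apply Proposition~\ref{prop:cheap}(i) to the terms with $n\le2N$, and \eqref{eq:pyth} and \eqref{eq:stab} to the remainder. Since $1/2\ge1/\rho_*$, the bounds are largest at $n=2N$, and
\begin{equation}\label{eq:upper}
m_\la(g)\preceq N^{-2N/\rho_*},\qquad\|h_\la\|_\infty\preceq N^{N(1-2/\rho_*)} .
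\end{equation}

\emph{Lower bound for $\rho=\infty$.} Suppose that $\Theta<\theta<1$, and choose $\theta<\beta<\beta'<1$. Given a large integer $J$, apply Lemma~\ref{lem:key} with the value of $\la$ for which $\beta N=J$. We get
\[
E_{2J}(g)^2\le(1+CJ^{-2})E_{2J'}(g)^2+J^{-\eta J},\qquad J'=\lfloor\beta'J/\beta\rfloor .
\]
Iterate this along $J_0=J$, $J_{k+1}=J_k'$. The sequence $J_k$ grows geometrically, so the product of the factors $1+CJ_k^{-2}$ is bounded. Moreover, $E_{2J_k}(g)\to0$. Hence
\[
E_{2J}(g)^2\le C\sum_{k\ge0}J_k^{-\eta J_k}\le CJ^{-\eta J} .
\]
By \eqref{eq:varga}, $\rho<\infty$. Thus $\rho=\infty$ implies $\Theta=1$.

\emph{Lower bound for $2<\rho<\infty$.} Let $\theta>\Theta$, $\beta\in(0,1)$, and $\beta N=J$. By Proposition~\ref{prop:layer} and \eqref{eq:upper},
\[
E_{2J}(g)\le\|g-h_\la(0,\cdot)\|_\Omega+\cE_J(h_\la(0,\cdot))\preceq N^{-2N/\rho}+N^{(\theta-\beta)N} .
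\]
Now \eqref{eq:varga} gives $-2\beta/\rho\le\max\{-2/\rho,\theta-\beta\}$. Since $\beta<1$, this forces $\theta\ge\beta(1-2/\rho)$. Let $\beta\uparrow1$ and $\theta\downarrow\Theta$. For $\rho\le2$, the lower bound $\Theta\ge0$ is trivial.

(ii): By (i), there is a sequence along which $\|h_\la\|_\infty=\la^{-1/3+o(1)}$. Since $\|h_\la\|_\la\le C$, inequality \eqref{eq:slice} gives $\sup_\Omega|h_\la(\tau,\cdot)|=\la^{-1/3+o(1)}$ for every $\tau\in(0,T]$. The function $h_\la(\tau,\cdot)$ is within $C\sqrt\la$ of a polynomial $q$ of degree at most $M$. By Remez's inequality, the set where $|q|\le\la^\epsilon\sup_\Omega|q|$ has measure at most $4\la^{\epsilon/M}|\Omega|$. This tends to zero for every $\epsilon>0$, which proves \eqref{eq:measure}.

(iii): Take $\rho_*=\max\{\rho,4/3\}<2$. The formula for $u_n$ in \eqref{eq:un} gives $|u_n|_s\le e^{|r|s}(Cs\sqrt n)^n$ for $n,s\ge1$. Hence $u=\sum g_nu_n$ is entire of finite order in $(\tau,x)$, and $\sum_{n>2N}|g_n|\|u_n\|_\infty\preceq N^{N(1-2/\rho_*)}$. We argue as for \eqref{eq:upper}, now with Proposition~\ref{prop:cheap}(ii) and $3/4\ge1/\rho_*$. This gives
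\[
m_\la(g)\preceq N^{-2N/\rho_*},\qquad\|h_\la-u\|_\infty\preceq N^{N(1-2/\rho_*)},
\]
which is the upper bound.

Let $\rho>4/3$, and suppose that $\|h_\la-u\|_\infty\le N^{\theta N}$ for all small $\la$, where $\theta>-1$. On bounded complex sets, $h_\la-u$ is within $C\sqrt\la$ of a polynomial of degree $O(N)$. By Lemma~\ref{lem:poly}(i), it is bounded by $C^NN^{\theta N}$ on a complex neighborhood of $Q$. Fix $\beta>1$ and let $J=\beta N$ be an integer. Cauchy's estimate and Lemma~\ref{lem:gauss}(i) give
\[
\|\cD^J(u-h_\la)\|_\infty\preceq N^{J+\theta N},\qquad\|\cD^Jh_\la\|_\infty\preceq N^{J/2}\la^{-1/2}m_\la(g) .
\]
Since $\cD^Ju(0,\cdot)=a_{11}^Jg^{(2J)}$, Taylor's formula yields
\[
E_{2J}(g)\preceq N^{-2J}\sup_\Omega|g^{(2J)}|\preceq N^{(\theta-\beta)N}+N^{(3(1-\beta)/2-2/\rho)N} .
\]
As $\beta>1$ and $\rho>4/3$, we have $3(1-\beta)/2-2/\rho<-2\beta/\rho$. Hence \eqref{eq:varga} forces $\theta-\beta\ge-2\beta/\rho$. Letting $\beta\downarrow1$ gives $\theta\ge1-2/\rho$.
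\end{proof}

For the empirical problem we need the classical approximation rate of a kink.

\begin{lemma}\label{lem:kink}
Let $g$ be continuous on $\Omega=[-1,1]$ and $C^2$ on $[-1,x_0]$ and $[x_0,1]$, where $|x_0|<1$. If $g'$ has a jump $s\ne0$ at $x_0$, then $n^3E_n(g)^2$ converges to a positive finite limit.
\end{lemma}

\begin{proof}
Let $p_k$ be the orthonormal Legendre polynomials, so that $-((1-x^2)p_k')'=k(k+1)p_k$. Two integrations by parts and Bessel's inequality give
\[
k(k+1)\int_{-1}^1gp_k\,dx=-s(1-x_0^2)p_k(x_0)+o(1) .
\]
With $x_0=\cos\vartheta$, Laplace's formula \cite[Theorem~8.21.2]{Szego} reads
\[
p_k(x_0)=\sqrt{2/(\pi\sin\vartheta)}\,\cos\big((k+\tfrac12)\vartheta-\tfrac\pi4\big)+o(1).
\]
The squared cosine equals $\frac12$ plus a sequence with bounded partial sums. Summing the squared coefficients over $k\ge n$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:call}]
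Apply Lemma~\ref{lem:poly}(iii) to the best approximations of $g$ in both norms. This gives $\widehat E_n(g)^2=E_n(g)^2+o(N^{-3})$ for $n\le2N$. Suppose that $\|h_\la\|_Q\le N^{\theta N}$ along some sequence $\la\to0$, with $0\le\theta<1$. Choose $\theta<\beta<\beta'<1$, multiply the inequality of Lemma~\ref{lem:key} by $N^3$, and pass to the limit with Lemma~\ref{lem:kink}. We obtain $\beta^{-3}\le(\beta')^{-3}$, a contradiction. Together with \eqref{eq:stab}, this shows $\|h_\la\|_\infty=\la^{-1/3+o(1)}$. Then \eqref{eq:measure} follows as in Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
(i): We first show that, for large $n$ and $J$,
\begin{equation}\label{eq:rates}
E_n(g)\le Cn^{-3/2},\qquad\cE_J(g)\ge c_0J^{-3/2} .
\end{equation}
Multiply $g$ by a smooth cutoff that equals one on $\Omega$. By convexity, the product is Lipschitz and its gradient has bounded variation. Its second differences with step $z$ are thus $O(|z|)$ in $L^\infty$ and $O(|z|^2)$ in $L^1$, hence $O(|z|^{3/2})$ in $L^2$. By Jackson's theorem on a torus, its Fourier modes with $|\xi|>cn$ have total norm $O(n^{-3/2})$. For small $c$, the other modes are exponentially close on $\Omega$ to their Taylor polynomials of degree $n-1$. This proves the first bound.

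For the second, change variables affinely so that $\cG_0$ is a multiple of the Laplacian and $\Omega$ contains the unit ball $B_1$, centered at the kink. Let $p$ be the best approximation in the definition of $\cE_J(g)$, so that $\|p\|_\Omega\le\|g\|_\Omega$. By Almansi's theorem \cite{ACL}, the expansion of $p$ on $B_1$ in spherical harmonics $Y$ of degree $l$ has terms $|x|^lq(|x|^2)Y(x/|x|)$, with polynomials $q$ of degree less than $J$. These terms are orthogonal on every sphere. Chebyshev's inequality gives
\[
\int_0^{1/2}s^{2l+d-1}q(s^2)^2\,ds\le C^J(2/3)^{2l}\int_{3/4}^1s^{2l+d-1}q(s^2)^2\,ds .
\]
For a large fixed $L$, the terms with $l>LJ$ therefore have total norm $O(2^{-J})$ on $B_{1/2}$. The other terms form a polynomial of degree less than $(L+2)J$. Now choose a small cylinder in $B_{1/2}$, made of parallel segments that cross the kink once and transversally. By Lemma~\ref{lem:kink} on each segment and Fatou's lemma, polynomials of degree less than $n$ have distance at least $cn^{-3/2}$ from $g$ on the cylinder. This proves \eqref{eq:rates}.

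By \eqref{eq:mq}, \eqref{eq:rates}, and Lemma~\ref{lem:poly}(iii), we have $m_\la(g)\le CN^{-3/2}$. Applying that lemma to $h_\la^\flat(0,\cdot)$ gives $\|g-h_\la(0,\cdot)\|_\Omega\le C_0N^{-3/2}$. Fix $\theta\in(0,\frac12)$ with $c_0(2\theta)^{-3/2}>C_0$, and let $J=\lceil2\theta N\rceil$. If $\|h_\la\|_Q\le N^{\theta N}$, then Proposition~\ref{prop:layer} gives
\[
c_0J^{-3/2}\le\cE_J(g)\le C_0N^{-3/2}+CN^{-5/2}+C^NN^{-\theta N} .
\]
This is false for large $N$. Hence $\|h_\la\|_Q\ge\la^{-\theta/3}$ for all small $\la$.

(ii): The upper bound follows from \eqref{eq:pyth} and \eqref{eq:stab}. On $[-R,R]^d$, the constant function is a multiple of $g_{\varphi(-R-1)}-g_{\varphi(-R)}$. Taylor's formula in the variable $\varphi(x_1)$ therefore writes $x_1^n$ as an integral of calls with strikes in $I_R$, against a signed measure of total variation at most $Cn^2e^RR^n$. By linearity,
\begin{equation}\label{eq:replicate}
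|h_\la[x_1^n](\tau,x)|\le Cn^2e^RR^n\sup_{K\in I_R}|h_\la[g_K](\tau,x)| .
\end{equation}
Let $n=2\lfloor\beta N\rfloor$ with $0<\beta<1$. All terms in \eqref{eq:un} are nonnegative, and the last one gives $u_n(\tau,x)\ge(cN)^{n/2}$. By Proposition~\ref{prop:cheap}(ii), $h_\la[x_1^n](\tau,x)\ge u_n(\tau,x)/2$ for small $\la$. Hence the supremum in \eqref{eq:replicate} is at least $N^{\beta N-o(N)}$. Let $\beta\uparrow1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nystrom}]
Let $h$ be the component of $h_\la$ orthogonal to $\cV$ in $\cH$. Then $\cA h$ and $h(0,\cdot)$ vanish at the respective selected points. Apply Lemma~\ref{lem:gauss}(i) with $L=15$, and Lemma~\ref{lem:poly} with the empirical measures of these points. We obtain
\[
\|\cA h\|_\infty+\sup_\Omega|h(0,\cdot)|\le C^N\la^{5/2}\|h\|_\cH\le\la^2\|h\|_\cH .
\]
The normal equation for $h_\la$, tested against $h$, gives $\la\|h\|_\cH^2=\la(h_\la,h)_\cH\le Cm_\la(g)\la^2\|h\|_\cH$. Thus $\|h\|_\la\le C\la^{3/2}m_\la(g)$. Since $h_\la-h\in\cV$, identity \eqref{eq:pyth} implies
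\[
\sqrt\la\,\|h_{\la,\cV}-h_\la\|_\cH\le\|h_{\la,\cV}-h_\la\|_\la\le\|h\|_\la .
\]
Finally, $m_\la(g)\le C\sup_\Omega|g|$ and $\|\cdot\|_\infty\le\|\cdot\|_\cH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Both $\cH$ and $\cA$ are invariant under spatial translations. The estimates for a fixed box therefore hold, with uniform constants, for all cubes of side two in $\Omega$. The norm $\|h\|_\la$ of such a cube is at most $R^{d/2}$ times that of $\Omega$.

(i): Let $A_0\le1$ and $n=2\lfloor N/2\rfloor$. The last part of Lemma~\ref{lem:gauss}(ii), applied to $u_n$, gives $h\in\cH$ with $\Phi_\la(h;x_1^n)^{1/2}\preceq N^{3n/4-3N/2}$ on the growing box. Arguing as for \eqref{eq:compare}, with \eqref{eq:stab} for the cube $[-1,1]^d$, we get $|h_\la[x_1^n]-u_n|\preceq N^{N/4}$ on $[0,T]\times[-1,1]^d$. If $A_0$ is small enough, it follows that
\[
h_\la[x_1^n](T,x)\ge\tfrac12(cN)^{n/2}\ge(e^2R)^n,\qquad x\in[-1,1]^d .
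\]
The first claim follows from \eqref{eq:replicate}. Moreover, $x_1^n\mathbf 1_\Omega$ has norm at most $R^n(2R)^{d/2}$ in $L^2(\R^d)$. Hence the norms of the operators $g\mapsto h_\la[g](T,\cdot)$ from $L^2(\R^d)$ to $L^2([-1,1]^d)$ tend to infinity. The uniform boundedness principle gives the second claim.

(ii): In this part, $L^2$ norms refer to Lebesgue measure.

\emph{Step 1. We show that $R^{d/2}m_\la(g)\to0$.} Let $\phi$ be a centered isotropic Gaussian density with a large fixed variance. For $f\in L^2(\R^d)$, set $U_j=\cG^j(f*\phi)/j!$. The symbol $\sigma$ of $\cG$ satisfies $|\sigma|^j/j!\le(2T)^{-j}e^{2T|\sigma|}$. The squared norm of the spatial Gaussian RKHS is a multiple of $\int|\widehat U|^2e^{|\xi|^2/(2\gamma_1)}d\xi$, see \cite[Theorem~10.12]{Wendland}. If the variance is large enough, $U_j$ thus has norm at most $C(2T)^{-j}\|f\|_{L^2}$ in this space and in $L^2$. With $J=\lfloor N\rfloor$ and the function \eqref{eq:chi}, let
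\[
h=\chi_{\gamma_0}(\tau)\sum_{j\le J}\tau^jU_j,\qquad\text{and note that}\qquad\cA\sum_{j\le J}\tau^jU_j=-(J+1)\tau^JU_{J+1} .
\]
Then $h(0,\cdot)=f*\phi$, $\|\cA h\|_{L^2(Q)}\le CN2^{-N}\|f\|_{L^2}$, and $\sqrt\la\,\|h\|_\cH\preceq N^{-N}\|f\|_{L^2}$. Hence
\begin{equation}\label{eq:smooth}
R^{d/2}m_\la(f*\phi)\le CN2^{-N}\|f\|_{L^2} .
\end{equation}
By \eqref{eq:pyth}, $R^{d/2}m_\la(\cdot)\le C\|\cdot\|_{L^2(\Omega)}$. The functions $f*\phi$ are dense in $L^2(\R^d)$, so the claim follows for $g\in L^2(\R^d)$.

For the additional payoffs in $d=1$, choose $c_1,c_2,c_3$ such that convolution with $\sum_ic_i\phi(\cdot-i)$ reproduces $1$, $x$, and $e^x$. This is possible because the vectors $(1,i,e^{-i})$, $i=1,2,3$, are linearly independent. With $f=\sum_ic_ig(\cdot-i)$, we have $g-f*\phi\in L^2(\R)$. The function $f_R=f\mathbf 1_{[-2R,2R]}$ has norm $O(e^{2R})$, and $\|(f-f_R)*\phi\|_{L^2(\Omega)}\to0$. Since $R=o(N)$, the claim follows from \eqref{eq:smooth} for $f_R$.

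\emph{Step 2. An interior bound.} Let $h\in\cH$ and $Z=R^{d/2}\|h\|_\la$. We show that, if $A_1$ is large,
\begin{equation}\label{eq:interior}
|h|\le C_2^NZ\quad\text{on }[0,T]\times[-R/2,R/2]^d,
\end{equation}
with $C_2$ independent of $A_1$. Set $H_j=N^{-j}\cD^jh(0,\cdot)$ and $F_j=N^{-j-1}\cD^j\cA h(0,\cdot)$, so that
\[
N^{-1}\cG_0H_j=H_{j+1}-F_j .
\]
Apply Lemmas~\ref{lem:gauss}(i) and~\ref{lem:poly}(i), \eqref{eq:flat}, and Cauchy's estimate on cubes of side two. This shows that $H_0$ and $F_0,\dots,F_{M-1}$ are bounded by $C^NZ$ on $\Omega$. So is $H_M$, because $|H_M|\le C^NN^{-M/2}\|h\|_\cH$.

Let $\mu$ be a smooth, compactly supported function with integral one, radial in coordinates in which $\cG_0$ is the Laplacian. By Newton's theorem, $\delta_0-\mu=\cG_0\zeta$ for some compactly supported $\zeta\in L^1$. Let $S$, $S'$, $V$ be the convolutions with $\mu$, $\cG_0\mu$, $\zeta$, each rescaled by $f\mapsto N^{d/2}f(\sqrt N\,\cdot)$. These operators commute and are uniformly bounded on $L^\infty$. Their kernels are supported in a ball of radius $C/\sqrt N$. They satisfy
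\[
SH_j=S'H_{j-1}+SF_{j-1},\qquad(I-S)H_j=V(H_{j+1}-F_j) .
\]
For $0\le j\le M$, write
\[
H_j=\sum_{k=0}^M\binom MkS^k(I-S)^{M-k}H_j .
\]
If $k\ge j$, use the first identity $j$ times to reach $H_0$. If $k<j$, use the second identity $M-j$ times to reach $H_M$. This expresses $H_j$ as a sum of at most $(M+1)2^M$ terms. Each is a product of $M$ of the operators $S,I-S,S',V$, applied to $H_0$, $H_M$, or some $\pm F_i$. Hence $|H_j|\le C^NZ$ at all points of $\Omega$ at distance at least $CM/\sqrt N=O(\sqrt N)$ from its boundary. Finally,
\[
h(\tau,x)=e^{-r\tau}\sum_{j\ge0}\frac{(N\tau)^j}{j!}H_j(x+b\tau),
\]
and the terms with $j>M$ sum to at most $\la\|h\|_\cH$ by Lemma~\ref{lem:gauss}(i). This proves \eqref{eq:interior}.

\emph{Step 3. Conclusion.} Take $h=h_\la$, so that $Z\le C\|g\|_{L^2(\Omega)}\le Ce^R$. Let $\chi$ be a smooth cutoff with bounded derivatives that equals one on $[-R/4,R/4]^d$ and is supported in $[-R/2,R/2]^d$. Then
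\[
\cA(\chi h_\la)=\chi\cA h_\la+G_0+\sum_{i=1}^d\partial_iG_i ,
\]
where the $G_i$ are supported in the support of $\nabla\chi$ and are bounded by $C|h_\la|$. For times up to $T$, the fundamental solution of \eqref{eq:pde} and its gradient are at most $e^{-cR^2}$ at distances above $R/5$. Duhamel's formula, the boundedness of $e^{\tau\cG}$ on $L^2$, and \eqref{eq:interior} give
\[
\|h_\la(\tau,\cdot)-u(\tau,\cdot)\|_{L^2(B)}\le CR^{d/2}m_\la(g)+CR^dC_2^Ne^{R-cR^2}+\big\|e^{\tau\cG}\big((1-\chi)g\big)\big\|_{L^2(B)} .
\]
Choose $A_1$ with $cA_1^2>\log C_2$. Then all three terms tend to zero, uniformly in $\tau$. For $d=1$, the fundamental solution is square integrable on $[0,T]\times\R$, and its $L^2$ norm at time $\tau$ is $O(\tau^{-1/4})$. The same estimate then holds pointwise, with an extra factor $\tau^{-1/4}$ in the first term.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ACL} N.~Aronszajn, T.~M. Creese, and L.~J. Lipkin. \emph{Polyharmonic Functions}. Clarendon Press, 1983.

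\bibitem{Batlle} P.~Batlle, Y.~Chen, B.~Hosseini, H.~Owhadi, and A.~M. Stuart. Error analysis of kernel/GP methods for nonlinear and parametric PDEs. \emph{J. Comput. Phys.}, 520, 2025.

\bibitem{PIKS} J.~Bona-Pellissier, G.~Meanti, M.~Santacesaria, and L.~Rosasco. PIKS: Universal physics-informed kernel methods. arXiv:2607.27062, 2026.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{FT} D.~Filipovic and V.~Tissot-Daguette. A kernel framework for linear operator equations. arXiv:2611.31626, 2026.

\bibitem{FS} C.~Franke and R.~Schaback. Convergence order estimates of meshless collocation methods using radial basis functions. \emph{Adv. Comput. Math.}, 8:381--399, 1998.

\bibitem{KO} T.~Karvonen and C.~J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

\bibitem{KS} T.~Karvonen and Y.~Suzuki. Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473.

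\bibitem{Kounchev} O.~Kounchev. Harmonicity modulus and applications to the approximation by polyharmonic functions. arXiv:1005.4970.

\bibitem{LR} H.~Lin and M.~Reimherr. Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870.

\bibitem{Nakano} Y.~Nakano. Convergence of kernel and neural-network methods for Hamilton--Jacobi--Bellman equations on unbounded domains. arXiv:2610.09299, 2026.

\bibitem{PKS} V.~G. Papanicolaou, E.~Kallitsi, and G.~Smyrlis. Analytic solutions of the heat equation. arXiv:1906.02233, 2019.

\bibitem{SHS} I.~Steinwart, D.~Hush, and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52:4635--4643, 2006.

\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem{Trefethen} L.~N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT}, 60:901--915, 2020.

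\bibitem{Varga} R.~S. Varga. On an extension of a result of S.~N. Bernstein. \emph{J. Approx. Theory}, 1:176--179, 1968.

\bibitem{Wang} T.~Wang, B.~Zhao, S.~Gao, and R.~Yu. Understanding the difficulty of solving Cauchy problems with PINNs. arXiv:2405.02561, 2024.

\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\end{thebibliography}
\end{document}
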